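# Crystallization and Melting in Distribution Matching for Crowd Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowd counting networks learn from dots that annotators place near people's heads. DM-Count compares a density map with these dots by optimal transport, and its maps are observed to be sharp. In this paper, we show that this sharpness undergoes a phase transition. We study the minimizers of the expected DM-Count loss over all measures on $\mathbb R^d$, with exact quadratic transport and each dot independently displaced by $\mathcal N(0,\sigma^2I)$ noise. If $\sigma$ is below a constant times the minimum head spacing, the minimizer is unique and consists of one unit atom per person, exponentially close to that person's head. If $d\ge2$ and the occupied cubes of side $\sigma$ contain, in geometric mean, more than a constant number of heads, then no minimizer has even one atom. Both constants depend only on the dimension, so the transition persists for arbitrarily large crowds. On the line there is no transition.

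## 1 Introduction

Crowd counting is usually posed as the prediction of a density map whose integral is the number of people. The supervision is one dot per person. The classical approach blurs the dots and applies a pixel-wise loss [1]. Wang, Liu, Samaras and Hoai [2] argued that blurring is harmful and introduced DM-Count, which uses Optimal Transport (OT) instead. They reported sharper maps, better localization, and greater robustness to displaced dots.

Their generalization bounds compare a trained model with the best model for the same loss. They do not say what that best model predicts. This question is not trivial when the dots are noisy, because the image then determines only the law of the annotation. The Bayes predictor is a Wasserstein barycenter of random point sets. It could be a set of dots at the heads, a set of unrelated dots, or a diffuse density.

We answer this question for weak and for strong noise. Throughout, the domain is continuous, transport is exact, and dots have independent isotropic Gaussian displacements with a common variance. Our contributions are the following.

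- **Crystallization.** Below a constant ratio of noise to head spacing, the Bayes predictor is exactly a dot map, with exponentially small position error. The excess risk of any density map of the correct total mass controls its blur and its per-person counting errors.
- **Melting.** In dimension at least two, once the occupied noise-sized cubes hold sufficiently many heads in geometric mean, every Bayes predictor is atomless, although every annotation is purely atomic.
- **Uniformity.** Neither threshold depends on the number of people, and neither result needs a symmetric arrangement of heads.

## 2 Previous Work

### 2.1 Crowd Counting Losses

Alternatives to blurred targets include the Bayesian loss [3], DM-Count [2], unbalanced transport [4], and direct matching of predicted points [5]. Wan and Chan [6] modeled annotation errors as Gaussian displacements, and we adopt this model. We know of no earlier description of the DM-Count Bayes predictor under it in dimension two or more.

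### 2.2 Optimal Transport and Barycenters

Agueh and Carlier [7] introduced Wasserstein barycenters, and Le Gouic and Loubes [8] proved their existence for random measures. The standard regularity theorems derive absolute continuity of the barycenter from that of the inputs [7, 9]. They do not apply to dots.

For finitely many finitely supported inputs, Anderes, Borgwardt and Miller [10] showed that barycenters are finitely supported and can be transported to the inputs without splitting mass. Our Lemma 3 is a population version of the latter fact. On the line, barycenters average quantile functions; see [11] for point processes.

Growth inequalities for the barycenter objective are known when the geodesics from the barycenter to the inputs can be extended [12]. Gaussian noise produces matchings arbitrarily close to ties, so no uniform extension is available here. Cycle counting for noisy matchings appears in [13], where the clean points are given and only the matching is unknown.

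Our melting proof uses an inequality of Bourgain, Brezis and Mironescu [14]; see Van Schaftingen [15] for general $d\ge2$. For a closed rectifiable curve $\Gamma$ and $h\in C_c^\infty(\mathbb R^d;\mathbb R^d)$,

$$\Big|\oint_\Gamma h\cdot dx\Big|\le C_d\,\mathrm{length}(\Gamma)\,\|h\|_{W^{1,d}}.\tag{1}$$

## 3 DM-Count with Noisy Dots

**The Annotation Model.** Fix an image with heads $x_1,\dots,x_N\in\mathbb R^d$. Its dots are $Z_j=x_j+\xi_j$, where the $\xi_j$ are independent $\mathcal N(0,\sigma^2I)$ vectors and $\sigma>0$. For $z\in\mathbb R^{dN}$, write $\mu_z=\sum_j\delta_{z_j}$.

**The Optimal Transport Risk.** A density map is a nonzero finite positive measure $\nu$ with finite second moment. Let $\mathcal W$ be the OT cost for $|y-z|^2$ between measures of equal mass. If $\nu$ has mass $N$, a *plan* is a decomposition $\nu=\gamma_1+\dots+\gamma_N$ into probability measures, and

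$$\mathcal W(\nu,\mu_z)=\min_\gamma\sum_j\int|y-z_j|^2\,d\gamma_j(y),\qquad \mathcal R(\nu)=\mathbb E\,\mathcal W(\nu,\mu_Z).$$

**The Overall Objective.** With $|\nu|$ the total mass, $\lambda_1>0$ and $\lambda_2\ge0$, the DM-Count loss is

$$\big||\nu|-N\big|+\lambda_1\mathcal W\Big(\frac{\nu}{|\nu|},\frac{\mu_Z}{N}\Big)+\lambda_2N\Big\|\frac{\nu}{|\nu|}-\frac{\mu_Z}{N}\Big\|_{TV}.$$

A fixed $\nu$ is almost surely singular to $\mu_Z$, so the last term is constant. Only the first term depends on the total mass. The minimizers of the expected loss are therefore the minimizers of $\mathcal R$ among density maps of mass $N$. We call them *Bayes predictors*. They exist by [8].

## 4 The Phase Transition and Theoretical Analysis

In this section we state and discuss the results. The proofs of the theorems are in the appendices. Unless indicated otherwise, $c$ and $C$ are positive constants depending only on $d$.

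### 4.1 Crystallization under Weak Noise

**Theorem 1.** *For every $d\ge1$ there is $c>0$ such that the following holds for all $N$. Assume that $|x_i-x_k|\ge\Delta$ for $i\ne k$, and that $\sigma\le c\Delta$. Then*

*a) the Bayes predictor is unique and equals $\nu^*=\sum_i\delta_{y_i}$, where*
$$\max_i|y_i-x_i|\le\Delta\,e^{-c\Delta^2/\sigma^2};$$

*b) if $V_1,\dots,V_N$ is a Voronoi partition for the $y_i$, every density map $\nu$ of mass $N$ satisfies*
$$\mathcal R(\nu)-\mathcal R(\nu^*)\ge\frac12\sum_i\int_{V_i}|y-y_i|^2\,d\nu(y)+\frac{\Delta^2}{256}\sum_i|\nu(V_i)-1|.$$

For comparison, the squared pixel-wise loss with Gaussian bandwidth $s$ has Bayes predictor $\sum_i\mathcal N(x_i,(\sigma^2+s^2)I)$. It retains all the annotation blur, whatever the bandwidth. Theorem 1.a) shows that DM-Count removes this blur without knowing $\sigma$. Theorem 1.b) turns a bound on the excess Bayes risk into a localization guarantee.

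The main difficulty is uniformity in $N$. At fixed $\sigma/\Delta$, some neighbors in a large dense crowd will exchange dots, so we cannot condition on a correct matching.

### 4.2 Melting under Strong Noise

Tile $\mathbb R^d$ by any grid of half-open cubes of side $\sigma$. Let $m_Q$ be the number of heads in the cube $Q$. The *occupancy* is the geometric mean of the nonzero $m_Q$.

**Theorem 2.** *For every $d\ge2$ there is $M_d<\infty$ such that, for any number and arrangement of heads with occupancy at least $M_d$, every Bayes predictor is atomless.*

In particular, no finite list of weighted points attains the Bayes risk. Taking all heads equal, we also find that every Wasserstein barycenter of the empirical measure of $N\ge M_d$ independent standard Gaussians is atomless.

The first step of the proof is a rigidity statement, valid at every noise level.

**Theorem 3.** *Let $d\ge2$, and let $\nu$ be a Bayes predictor that gives every affine hyperplane mass less than $N-2$. Suppose that $\nu$ has an atom of mass $a$, and let $A$ be the set of its atoms of mass exactly $a$. Then $|A|=kN$ for an integer $k$, and $\frac1k\sum_{y\in A}\delta_y$ is also a Bayes predictor.*

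It then remains to exclude finitely supported predictors. Under strong noise, stirring the dots by an incompressible flow in a small window hardly changes their law. The atoms must keep changing partners, and they do so along closed cycles. Inequality (1) limits how many stirring modes one cycle can serve. Hence near-ties are so frequent that splitting the atoms lowers the risk.

### 4.3 The Transition for Evenly Packed Crowds

**Corollary.** *Let $d\ge2$ and $\kappa>0$. There are $C_\kappa,N_\kappa$, depending only on $d$ and $\kappa$, such that the following holds. Suppose that the heads are $\Delta$-separated, lie in a cube of side $L$, and number $N\ge\max\{N_\kappa,\kappa(L/\Delta)^d\}$. Then the Bayes predictor consists of $N$ unit atoms for $\sigma\le c\Delta$, and every Bayes predictor is atomless for $\sigma\ge C_\kappa\Delta$.*

*Proof.* The first claim is Theorem 1. If $\sigma>L$, one cube can contain all heads, and the occupancy is $N$. If $\Delta\le\sigma\le L$, an aligned grid has at most $(2L/\sigma)^d$ occupied cubes, each with at most $C(\sigma/\Delta)^d$ heads. A fraction at least $c\kappa$ of them therefore hold at least $\kappa2^{-d-1}(\sigma/\Delta)^d$ heads each. The occupancy exceeds $M_d$ when $\sigma/\Delta$ is large, and Theorem 2 applies. ∎

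The assumption $d\ge2$ is necessary. On the line, the quantile formula gives the Bayes predictor $\sum_i\delta_{\mathbb EZ_{(i)}}$ for every $\sigma$, where $Z_{(i)}$ are the order statistics.

## 5 Conclusion

We have shown that distribution matching returns exact dot maps under weak Gaussian annotation noise and, in dimension at least two, atomless maps under strong noise. The thresholds do not depend on the crowd size.

We have not computed the constants or shown that there is a single critical noise level. Theorem 2 gives neither absolute continuity nor a blur width. Our results also do not cover pixel grids, entropic regularization, or missing dots.

## Appendix A. Proof of Theorem 1

Rescale so that $\Delta=2$. In this appendix, $o(1)$ means as $\sigma\to0$, uniformly in $N$, the heads and all indices. We construct the points $y_i$ and then a random dual certificate.

### A.1 Rare Clusters

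Fix points $y_i$ with $|y_i-x_i|\le1/10$, and put $D_{ik}=|y_i-y_k|$. Thus $D_{ik}\ge1$ for $i\neq k$. For an index set $S$ with $|S|\ge2$, let $T(S)$ be the least weight of a spanning tree of $S$ with edge weights $D_{ik}^2$. Put

$$q(S)=\sum_{j\in S}|Z_j-y_j|^2,\qquad \varepsilon_S=e^{-T(S)/(400\sigma^2)}.$$

Call $S$ *heavy* if $T(S)\le12q(S)$.

**Lemma 1.** *Fix $C_0\ge1$. For small $\sigma$:*

*a) $\mathbb E[e^{11q(S)};\,S\text{ heavy}]\le\varepsilon_S$;*

*b) $\mathbb E[e^{11q(S)};\,S\text{ heavy},\,|G|\le t]\le t\varepsilon_S$ for every $t>0$ and every affine function $G$ of $(Z_j)_{j\in S}$ with $|\nabla G|\ge1$;*

*c) $\sum_{S\ni i}C_0^{|S|}\varepsilon_S\le e^{-c/\sigma^2}$ for every $i$.*

*Proof.* If $S$ is heavy, then $|S|\le2T\le24q$. Since $q\le2|\xi_S|^2+|S|/50$, we get $q\le4|\xi_S|^2$. For small $\sigma$, it follows that

$$e^{11q}\mathbf 1_{\rm heavy}\le e^{-T/(384\sigma^2)}e^{|\xi_S|^2/(4\sigma^2)}.$$

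The last factor turns the law of $\xi_S$ into $2^{d|S|/2}\mathcal N(0,2\sigma^2I)$. Under this Gaussian, $\{|G|\le t\}$ has probability at most $t/\sigma$. This proves a) and b).

By packing, $\sum_{k\ne i}e^{-D_{ik}^2/(400\sigma^2)}\le Ce^{-1/(800\sigma^2)}$. There are at most $4^r$ rooted plane trees with $r$ edges. Summing over their vertex labels bounds the sum in c) by $\sum_{r\ge1}C_0^{r+1}(4Ce^{-1/(800\sigma^2)})^r$. ∎

### A.2 The Atoms

Let $\pi$ be the almost surely unique permutation minimizing $\sum_i|y_i-Z_{\pi(i)}|^2$. Put $\tilde Z_i=Z_{\pi(i)}$ and $\zeta_i=\tilde Z_i-y_i$. On a $\pi$-invariant set $S$, comparison with the identity gives

$$\sum_{i\in S}|\zeta_i|^2\le q(S),\qquad\sum_{i\in S}D_{i,\pi(i)}^2\le4q(S).\tag{2}$$

If $\pi(i)\ne i$, the orbit $S$ of $i$ is therefore heavy, and $|\tilde Z_i-Z_i|\le2\sqrt{q(S)}$. By Lemma 1, $\mathbb E|\tilde Z_i-Z_i|^r\le C_re^{-c/\sigma^2}$ for each fixed $r\ge1$.

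The map $(y_i)\mapsto(\mathbb E\tilde Z_i)$ is continuous by dominated convergence. It preserves the product of the balls $|y_i-x_i|\le1/10$. By Brouwer's theorem it has a fixed point, which we use from now on. Then

$$\mathbb E\zeta_i=0,\qquad|y_i-x_i|\le e^{-c/\sigma^2},\qquad\mathbb E|\zeta_i|^r=o(1).\tag{3}$$

Set $\nu^*=\sum_i\delta_{y_i}$, so that $\mathcal R(\nu^*)=\sum_i\mathbb E|\zeta_i|^2$.

### A.3 Dual Variables with Slack

Give the arc $k\to i$, for $k\ne i$, the length

$$\ell_{ki}=|y_i-\tilde Z_k|^2-|\zeta_k|^2\ge\tfrac12D_{ik}^2-2|\zeta_k|^2.$$

Cycles have nonnegative length because $\pi$ is optimal. For a nontrivial simple path or cycle $P$, let $\ell(P)$ be its length and $\mathcal E(P)$ the sum of $D^2$ over its arcs. Let $S(P)$ be the union of the $\pi$-orbits that it meets. By (2), $\ell(P)\ge\mathcal E(P)/2-2q(S(P))$. The arcs of $P$ and the orbits connect $S(P)$, so

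$$\ell(P)\le\mathcal E(P)/4\quad\Longrightarrow\quad\mathcal E(P)\le8q(S(P))\ \text{ and }\ S(P)\text{ is heavy}.\tag{4}$$

Let $\theta_{ki}$ be the minimum of $1/8$ and of $\ell(P)/\mathcal E(P)$ over the simple cycles containing $k\to i$. The lengths $\ell'_{ki}=\ell_{ki}-\theta_{ki}D_{ik}^2$ still have no negative cycle.

Fix $g\in[-1/64,1/64]^N$, and take $a\in g+[0,1/64]^N$. Let $f_i$ be the minimum of $a_k+\ell'(P)$ over all $k$ and all simple paths $P$ from $k$ to $i$, including the trivial path. Then

$$f_i\le a_i,\qquad f_k+\ell_{ki}\ge f_i+\theta_{ki}D_{ik}^2.\tag{5}$$

If $f_i<a_i$, a minimizing path satisfies

$$0<a_i-f_i\le\mathcal E(P)/4-\ell(P)\le2q(S(P)),$$

because $a_i-a_k\le1/8\le\mathcal E(P)/8$. By (4) and Lemma 1, each fixed moment of $a_i-f_i$ is $o(1)$, uniformly in $g$ and $a$. Brouwer's theorem, applied to $a\mapsto g+\mathbb E(a-f)$, gives an $a$ with $\mathbb Ef=g$.

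### A.4 The Certificate

Define $\varphi(y)=\min_k\big(|y-\tilde Z_k|^2-|\zeta_k|^2+f_k\big)$. Integrating against any plan gives

$$\mathcal R(\nu)-\mathcal R(\nu^*)\ge\int\mathbb E\varphi\,d\nu-\sum_ig_i.\tag{6}$$

We claim that

$$\mathbb E\varphi(y)\ge g_i+\tfrac12|y-y_i|^2\qquad(y\in V_i).\tag{7}$$

Write $h=y-y_i$. We will use $(u-v)_+\le u^{d+2}/v^{d+1}$ for $u\ge0$ and $v>0$.

**Case $|h|\ge1/32$.** For every $k$ we have $a_k\ge g_i-|y-y_k|^2/8$, since $|y-y_k|\ge1/2$ when $k\ne i$. Put $Y_k=8|\zeta_k|^2+a_k-f_k$. The $k$-th term in $\varphi$ is at least $g_i+\frac34|y-y_k|^2-Y_k$. Hence

$$\varphi(y)\ge g_i+\tfrac58|h|^2-\sum_k\big(Y_k-\tfrac18|y-y_k|^2\big)_+.$$

The sum has expectation $o(1)\sum_k|y-y_k|^{-2d-2}=o(1)$, which proves (7).

**Case $|h|\le1/32$.** By (5),

$$\varphi(y)\ge f_i+|h|^2-2\langle h,\zeta_i\rangle-\max_{k\ne i}X_k,\qquad X_k=\big(2|h||\tilde Z_k-\tilde Z_i|-\theta_{ki}D_{ik}^2\big)_+.$$

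By (3), it suffices to show that $\mathbb E\max_kX_k=o(1)|h|^2$.

If $\theta_{ki}=1/8$, then $X_k\le\big(2|h|(|\zeta_k|+|\zeta_i|)-D_{ik}^2/16\big)_+$. The sum of these bounds over $k$ has expectation $o(1)|h|^{d+2}$.

Suppose instead that $\theta_{ki}<1/8$ and $X_k>0$. Let $P$ be a cycle attaining $\theta_{ki}$, and put $S=S(P)$ and $q=q(S)$. By (2) and (4), $S$ is heavy and $|\tilde Z_k-\tilde Z_i|\le5\sqrt q$. Thus

$$X_k\le10|h|\sqrt q,\qquad0\le\ell(P)=\theta_{ki}\mathcal E(P)\le80|h|q^{3/2}.$$

Reassigning dots along $P$ changes $\pi|_S$ into another permutation $\pi'$ of $S$, whose cost is at most $q+\ell(P)\le2q$. Hence $\sum_{j\in S}D_{j,\pi'(j)}^2\le6q$. For two fixed distinct permutations, the difference $G_{\pi,\pi'}$ of their costs is affine in the dots and has gradient norm at least $2$. Here that difference equals $\ell(P)$.

For a permutation of $S$, put $w(\pi)=\exp(-\sum_{j\in S}D_{j,\pi(j)}^2)$. Then $\sum_\pi w(\pi)\le C^{|S|}$, and our pair satisfies $w(\pi)w(\pi')\ge e^{-10q}$. Sum over $S$, the two permutations, and $r=\lceil q\rceil$. The expected maximum of the $X_k$ of this second kind is at most

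$$\sum_{S\ni i}\sum_{\pi\ne\pi'}w(\pi)w(\pi')\sum_{r\ge1}10|h|\sqrt r\,e^{1-r}\,\mathbb E\big[e^{11q(S)};\,S\text{ heavy},\,|G_{\pi,\pi'}|\le80|h|r^{3/2}\big].$$

By Lemma 1 this is $o(1)|h|^2$, and (7) follows.

Finally, take $g_i=\operatorname{sign}(\nu(V_i)-1)/64$ in (6) and (7). After rescaling, this is Theorem 1.b). Its right side vanishes only at $\nu^*$, so (3) gives Theorem 1.a). ∎

## Appendix B. Proof of Theorem 3

Identify a plan with its densities $f_j=d\gamma_j/d\nu$. Plans form a weakly compact convex subset of $L^2(\nu)^N$. Put $b(\gamma)=(\int y\,d\gamma_j)_j$ and $\Phi(z)=\max_\gamma\langle b(\gamma),z\rangle$. Then

$$\mathcal W(\nu,\mu_z)=\int|y|^2d\nu+|z|^2-2\Phi(z),\tag{8}$$

and $\partial\Phi(z)$ is the set of $b(\gamma)$ with $\gamma$ optimal at $z$. As for any finite convex function, the set $\Sigma_2=\{z:\dim\partial\Phi(z)\ge2\}$ has zero $(dN-1)$-dimensional Hausdorff measure [16].

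### B.1 Exchanges between Optimal Plans

For two plans $\gamma\ne\gamma'$, define the mass moved from dot $j$ to dot $k$ by

$$\eta_{jk}=\frac{(f_j-f_j')_+(f_k'-f_k)_+}{\sum_i(f_i-f_i')_+}\,\nu,\qquad 0/0=0.$$

The masses $|\eta_{jk}|$ form a circulation on the directed graph $\{j\to k:\eta_{jk}\ne0\}$. Moreover, $\eta_{jk}\le\gamma_j$ and $\eta_{jk}\le\gamma_k'$, and consecutive measures $\eta_{ij},\eta_{jk}$ are mutually singular.

**Lemma 2.** *Let $\gamma\ne\gamma'$ be optimal at $z\notin\Sigma_2$. Then $\dim\partial\Phi(z)=1$, and the graph is a single cycle. If its length is at least three, each of its measures is concentrated at one point. If it has two vertices $i,j$, both measures lie on one line orthogonal to $z_i-z_j$.*

*Proof.* Take a simple cycle $j_1,\dots,j_r$. On each arc $j_l\to j_{l+1}$, choose a normalized restriction of its measure, with mean $u_l$. Starting from $(\gamma+\gamma')/2$, we can move a small multiple of these restrictions around the cycle in either direction. This changes $b$ by $\pm\epsilon w$, where $w_{j_l}=u_{l-1}-u_l$ and the other components vanish. Both resulting plans are optimal, since their average is. So $w$ is parallel to $\partial\Phi(z)$.

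By mutual singularity, any prescribed $w_{j_l}$ can be made nonzero. Hence $\partial\Phi(z)$ is a segment whose direction has nonzero components exactly at the vertices of the cycle. All simple cycles therefore have the same vertex set. Every arc lies on a simple cycle, and a chord would create a shorter one. Thus the graph is a single cycle.

If $r\ge3$ and one measure is not concentrated at a point, we can vary its mean alone. This gives a nonzero vector parallel to the segment with only two nonzero components, a contradiction. If $r=2$, all possible differences $u_1-u_2$ are parallel to a single vector orthogonal to $z_i-z_j$. This puts both measures on one line. ∎

Call a plan *unsplit* if it sends each atom of $\nu$ wholly to one dot. This is a closed condition.

**Lemma 3.** *If $\nu$ is a Bayes predictor, the optimal plan is unique and unsplit for almost every $z$. Every $z$ has an unsplit optimal plan.*

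*Proof.* By Lemma 2, the plan is unique where $\Phi$ is differentiable. By compactness, it is continuous on that set.

Fix a unit vector $e$ and an atom $y$ of mass $a$. Replace this atom by two halves at $y\pm te$. Keep the amounts sent to each dot, and give $y+te$ the half of the assignments with the largest $\langle e,z_j\rangle$. This increases $\Phi$ by at least $tG(z)$, where $G\ge0$, and $G>0$ almost everywhere on the event that $y$ is split. By (8), optimality of $\nu$ gives $2t\,\mathbb EG\le at^2$ for all $t>0$. So that event is null. There are countably many atoms, which proves the first claim. The second follows by taking limits. ∎

### B.2 Every Dot Receives Equally Many Atoms of $A$

For an unsplit plan, let $\mathbf n\in\mathbb Z^N$ count the atoms of $A$ sent to each dot. Let $\mathbf 1_i$ denote the $i$-th unit vector of $\mathbb Z^N$.

Consider the directions $e$, up to sign, such that $\nu((y+\mathbb Re)\setminus\{y\})\ge a$ for some $y\in A$. There are finitely many. They define a finite arrangement of hyperplanes

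$$H_{ij,e}=\{z:\langle z_i-z_j,e\rangle=0\}.$$

Suppose that two unsplit optimal plans at $z\notin\Sigma_2$ have different $\mathbf n$. A cycle of length at least three moves whole atoms of equal mass and preserves $\mathbf n$. So Lemma 2 gives the following.

> (∗) There are $i,j$ and $y\in A$ such that $y$ goes to $i$ in one plan and to $j$ in the other, the two values of $\mathbf n$ differ by a multiple of $\mathbf 1_i-\mathbf 1_j$, and $z$ lies on some $H_{ij,e}$.

For the last assertion, note that the mass exchanged against $y$ is at least $a$, lies on a line through $y$, and does not charge $y$.

Let $U$ be the set of $z$ at which all unsplit optimal plans have the same $\mathbf n$. By compactness, $U$ is open and $\mathbf n$ is locally constant on it. Within a chamber of the arrangement, the complement of $U$ is a relatively closed subset of $\Sigma_2$, so it cannot disconnect the chamber. Each chamber therefore has one value of $\mathbf n$. Taking limits at a generic point of a facet in $H_{ij,e}$ shows that the jump across this facet is a multiple of $\mathbf 1_i-\mathbf 1_j$.

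Suppose that the jump is nonzero at a generic point $z^0\in H=H_{ij,e}$. Since $d\ge2$, we may assume $z_i^0\ne z_j^0$. Let $O\subset H$ be the relatively open convex set on which the following quantities have the same signs as at $z^0$:

$$\langle z_i-z_j,e'\rangle\ \text{ for the other directions }e',\qquad\langle z_k-z_i,e\rangle\ \text{ for }k\ne i,j.$$

We show that the jump is constant on $O$. Any other hyperplane $H'=H_{kl,e'}$ meeting $O$ has $\{k,l\}\ne\{i,j\}$. In addition, either $e'\ne e$ or the two pairs are disjoint. A combination of the normals $(\mathbf 1_i-\mathbf 1_j)\otimes e$ and $(\mathbf 1_k-\mathbf 1_l)\otimes e'$ with both coefficients nonzero thus has rank two or four nonzero rows. So no third hyperplane of the arrangement contains $H\cap H'$.

Exactly four chambers surround a generic point of $H\cap H'$, and the four jumps sum to zero. Since $\mathbf 1_i-\mathbf 1_j$ and $\mathbf 1_k-\mathbf 1_l$ are independent, the jump across $H$ is the same on both sides of $H'$. It is therefore nonzero on every facet in $O$.

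The closure of $O$ contains the configuration $z^*$ that keeps $z_i^0,z_j^0$ and puts all other dots at their midpoint. Apply (∗) along generic points of $O$ tending to $z^*$. We obtain $y\in A$ and two optimal plans at $z^*$ that send $y$ to $i$ and to $j$, respectively.

Put $u=z_i^0-z_j^0$. The first plan sends all mass in $\{y':\langle u,y'-y\rangle>0\}$ to $i$, since otherwise an exchange with $y$ would improve it. This half-space thus has mass at most $1$. The second plan gives the same bound for the opposite half-space. The hyperplane between them has mass at least $N-2$, contrary to our assumption.

Hence $\mathbf n$ is constant on $U$. Relabeling the dots permutes its entries, so $\mathbf n=(k,\dots,k)$ and $|A|=kN$. If $ka=1$, we are done. Otherwise, restrict the optimal plans to $A$ and to its complement. This gives

$$\mathcal R(\nu)\ge ka\,\mathcal R\Big(\frac{\nu|_A}{ka}\Big)+(1-ka)\,\mathcal R\Big(\frac{\nu|_{A^c}}{1-ka}\Big).$$

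Both measures on the right have mass $N$, so both are Bayes predictors. ∎

## Appendix C. Proof of Theorem 2

Let $d\ge2$, rescale so that $\sigma=1$, and put $\beta=1-\frac2d+\frac1{2d^2}\in(0,1)$. We write $B_r$ for the open ball of radius $r$ about the origin.

### C.1 An Upper Bound on the Risk

The next lemma is a multiscale matching bound in the tradition of [17]. We prove it because our dots are not identically distributed.

**Lemma 4.** $\min\mathcal R\le C\sum_Qm_Q^\beta$.

*Proof.* Predictors and plans for disjoint groups of heads can be added. So it suffices to treat $m$ heads in the unit cube centered at $0$. Let $\rho=\sum_j\mathcal N(x_j,I)$.

A standard Gaussian convolved with a measure supported in a fixed ball satisfies a Poincaré inequality with bounded constant [18]. Also, the logarithm of the density of $\rho$ has bounded Hessian. On any cube of side $t\le1$, this density is thus comparable to a product of one-dimensional exponentials, and has Poincaré constant at most $Ct^2$.

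Choose an integer $T\le C\sqrt{\log 2m}$ such that the exterior $P_\infty$ of $[-T,T]^d$ satisfies $\int_{P_\infty}|x|^2d\rho\le1$. For $l\ge0$, let the partition $\mathcal P_l$ consist of $P_\infty$ and the dyadic cubes of side $2^{-l}$ in $[-T,T]^d$. Let $E_l$ be conditional expectation on $\mathcal P_l$ under $\rho$, and let $E_{-1}$ be the mean. The Poincaré inequalities give

$$\|E_lg-E_{l-1}g\|_{L^2(\rho)}\le C2^{-l}\|\nabla g\|_{L^2(\rho)}.$$

Put $\chi_l^2=\sum_{P\in\mathcal P_l}(\mu_Z(P)-\rho(P))^2/\rho(P)$. By independence, $\mathbb E\chi_l^2\le|\mathcal P_l|\le CT^d2^{ld}$.

Take $r=\lceil d^{-1}\log_2m\rceil$ and $\mu=\sum_{P\in\mathcal P_r}\mu_Z(P)\,\rho|_P/\rho(P)$. Transport within the cells gives $\mathbb E\mathcal W(\mu,\mu_Z)\le dm4^{-r}+4$. Moreover,

$$\int g\,d(\mu-\rho)=\sum_{l=0}^r\int(E_lg-E_{l-1}g)\,d(\mu_Z-\rho)\le C\|\nabla g\|_{L^2(\rho)}\sum_{l=0}^r2^{-l}\chi_l.$$

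Peyre's inequality [19, Theorem 1] states that

$$\mathcal W(\rho,\mu)^{1/2}\le2\sup\Big\{\int g\,d(\mu-\rho):\|\nabla g\|_{L^2(\rho)}\le1\Big\}.$$

Hence $\mathcal R(\rho)\le CT^d(r+1)^2m^{1-2/d}\le Cm^\beta$. ∎

### C.2 Reduction to One Window

Suppose that Theorem 2 fails. Then there is a sequence of crowds with occupancy $M\to\infty$, each having a Bayes predictor with an atom. From now on, $o(\cdot)$ refers to this sequence.

Let $n_0$ be the number of occupied cubes, and put $S=\sum_Qm_Q^\beta$. By the inequalities between means, $N\ge n_0M$ and

$$n_0M^\beta\le S\le n_0^{1-\beta}N^\beta\le NM^{\beta-1}.$$

So $\min\mathcal R=o(N)$. Each dot is at distance at least $1$ from a given hyperplane with probability at least $0.3$. A predictor with mass at least $N-2$ on that hyperplane therefore has risk at least $0.3N-2$. Thus Theorem 3 applies, and we may take the Bayes predictor $\nu$ to be **finitely supported**.

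Let $e_Q$ be the expected cost of the optimally matched pairs with at least one endpoint in $Q$, and put $\tilde m_Q=\sum_je^{-\operatorname{dist}(x_j,Q)}$. Lemma 4 and subadditivity of $t^\beta$ give $\sum_Q(e_Q+\tilde m_Q^\beta)\le CS$. The cubes with $m_Q^\beta\ge M^\beta/2$ contribute at least $S/2$ to $S$. One of them, with $m=m_Q\to\infty$, therefore satisfies

$$e_Q\le Cm^\beta,\qquad\tilde m_Q\le Cm.$$

The intensity of the dots on $Q$ lies between $cm$ and $Cm$. Also $\nu(Q)\le C\tilde m_Q+e_Q\le Cm$, because mass in $Q$ either goes to a dot within distance $1$ or costs at least $1$ per unit.

Put $\omega=m^{-1/(d+1/2)}$ and $n=m\omega^d$. Then

$$n\to\infty,\qquad m\omega^{d+1}\to0,\qquad m^{\beta-1}\omega^{-2}\to0.$$

The cube $Q$ contains at least $c\omega^{-d}$ disjoint balls of radius $6\omega$. By averaging, one of them has $\nu$-mass at most $Cn$ and expected cost at most $C\omega^dm^\beta$ for the dots inside it.

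Translate and dilate the whole model so that this ball becomes $B_6$. Let $p$ be the density of $Z$ in these coordinates. We have the following three properties.

**(W1)** The dots are independent, their intensity on $B_6$ lies in $[c_0n,Cn]$ with $c_0=c_0(d)>0$, and $\nu(B_6)\le Cn$.

**(W2)** The local cost $\mathcal C(z)=\sum_{z_j\in B_6}\int|y-z_j|^2d\gamma_j$ of the optimal plan satisfies $\mathbb E\mathcal C=o(n)$.

**(W3)** Moving the dots that lie in $B_6$ within $B_6$ changes $\log p(z)$ by at most $\Theta(z)$, where $\mathbb E\Theta=o(1)$.

For (W3), take $\Theta=C\omega\sum_{z_j\in B_6}(1+\operatorname{dist}(x_j,Q))$, with distances in the units where $\sigma=1$. Its expectation is at most $C\omega^{d+1}\tilde m_Q$.

### C.3 Optimality Limits the Number of Ties

Since $\nu$ is finitely supported, $\Phi$ is piecewise linear. Let $\Sigma$ be the union of its *walls*, the relatively open codimension-one faces between its domains of linearity.

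On a wall, the two adjacent gradients $b^\pm$ come from unsplit plans, by Lemma 3. Their difference $w=b^+-b^-$ is normal to the wall. Let $z^\pm(y)$ be the dots to which these plans send the atom $y$, and put

$$L(z)=\sum_{y\in B_2}\nu(\{y\})\,|z^+(y)-z^-(y)|.$$

Integrals over $\Sigma$ are with respect to surface measure.

**Lemma 5.** $\displaystyle\int_\Sigma\frac{L^2}{|w|}\,p\le d^2\nu(B_2)$.

*Proof.* Fix a coordinate vector $e$. Define $L_e$ like $L$, but with $|\langle e,z^+(y)-z^-(y)\rangle|$ in place of the distance. Replace every atom $y\in B_2$ by halves at $y\pm te$, and let $\Phi_t$ be the resulting function. Sending both halves to the original dot shows that $\Phi_t\ge\Phi$. By (8) and optimality of $\nu$,

$$2\,\mathbb E(\Phi_t-\Phi)\le t^2\nu(B_2).$$

Near a wall, send half of every atom according to each adjacent plan. For $y\in B_2$, give $y+te$ to the dot with the larger $e$-coordinate. This plan has value $\frac12\langle b^++b^-,z\rangle+\frac t2L_e$. At signed distance $u$ from the wall we obtain

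$$2(\Phi_t-\Phi)\ge(tL_e-|w||u|)_+.$$

Integrate over disjoint thin tubes around compact subsets of the walls, divide by $t^2$, and let $t\to0$. Exhausting the walls gives $\int_\Sigma L_e^2\,p/|w|\le\nu(B_2)$. Finally, $L^2\le d\sum_eL_e^2$. ∎

We will contradict Lemma 5 by showing that its left side exceeds any fixed multiple of $n$.

### C.4 Stirring Fields

**Lemma 6.** *For every $\Lambda$ there are finitely many nonzero divergence-free fields $h_\alpha\in C_c^\infty(B_1;\mathbb R^d)$ such that $\sum_\alpha\int|h_\alpha|^2\ge\Lambda$ and, for every closed polygon $\Gamma$,*

$$\sum_\alpha\Big(\oint_\Gamma h_\alpha\cdot dx\Big)^2\le\mathrm{length}(\Gamma\cap B_1)^2.$$

*Length is counted with multiplicity.*

*Proof.* Fix a nonzero $\chi\in C_c^\infty(B_1)$. For $k\in\{1,\dots,K\}^d$, put

$$g_k=|k|^{-1-d/2}\chi(x)\cos\langle k,x\rangle,\qquad h_k=(\partial_2g_k,-\partial_1g_k,0,\dots,0).$$

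If $|k|$ is large and $k_1$ is its largest coordinate, then $\int|h_k|^2\ge c|k|^{-d}$. So $\sum_k\int|h_k|^2\to\infty$ as $K\to\infty$.

If $\sum a_k^2=1$, the function $\sum a_k|k|^{-1-d/2}\cos\langle k,x\rangle$ has bounded norm in $H^{1+d/2}$ of the torus. This space embeds in $W^{2,d}$, so $\|\sum a_kh_k\|_{W^{1,d}}\le C$. By (1) and duality in $\ell^2$, we have $\sum_k(\oint_\Gamma h_k\cdot dx)^2\le C\,\mathrm{length}(\Gamma)^2$ for every closed rectifiable curve, uniformly in $K$.

If a polygon leaves $B_1$, close each of its arcs in $B_1$ by a shortest arc on the sphere, where the fields vanish. This multiplies its length by at most $1+\pi/2$. The triangle inequality in $\ell^2$ gives the bound with $\Gamma\cap B_1$. Divide the fields by a constant and take $K$ large. ∎

### C.5 Stirring Keeps Transport Short

By linear programming duality, every $z$ has a *potential*: a finite convex function $v$ such that $y\in\partial v(z_j)$ whenever some optimal plan sends mass from $y$ to dot $j$.

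Fix $0<s\le1/130$. Call $z$ *tame* if it has a potential with

$$|y-x|\le130s\qquad\text{for all }x\in B_1,\ y\in\partial v(x).$$

We use a standard consequence of monotonicity, related to the $L^\infty$ estimates of [20].

**Lemma 7.** *Let $v$ be finite and convex, and let $0<t\le1/3$. Suppose that each point of $B_{r+1}$ is within $t$ of a point $x'$ having a subgradient $y'$ with $|y'-x'|\le t$. Then $|y-x|\le10t$ for all $x\in B_r$ and $y\in\partial v(x)$.*

*Proof.* For $y\ne x$, choose $x'$ within $t$ of $x+3t(y-x)/|y-x|$. Monotonicity gives

$$2t|y-x|\le\langle y-x,x'-x\rangle\le\langle y'-x,x'-x\rangle\le20t^2.\qquad∎$$

**Lemma 8.** *There are $\eta=\eta(s,d)>0$ and events $G$ of probability $1-o(1)$ with the following properties. On $G$, we have $\Theta\le\log2$ and there are at most $Cn$ dots in $B_6$. If $z\in G$, and $z'$ is obtained by moving only dots in $B_1$, each by at most $\eta$, then $z'$ is tame.*

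*Proof.* Besides the two stated bounds, let $G$ require that:

- the optimal plan $\gamma$ is unique;
- every ball of radius $s$ centered in $B_5$ contains at least $c_sn$ dots;
- $\mathcal C(z)<c_sns^2$.

For a small $c_s>0$, these conditions hold with probability $1-o(1)$. This follows from (W1)–(W3), Markov's inequality, and Chebyshev's inequality on a fixed finite net of balls of radius $s/2$.

On $G$, each of these balls of radius $s$ contains a dot that receives mass from within distance $s$. By Lemma 7, a potential $v$ of $z$ has $|y-x|\le10s$ for $x\in B_4$ and $y\in\partial v(x)$. Evaluate the supremum defining the conjugate $v^*(y)$ at $x+s(y-x)/|y-x|$. This gives

$$v(x)+v^*(y)-\langle x,y\rangle\ge s\,(|y-x|-11s)_+\qquad(x\in B_{7/2},\ y\in\mathbb R^d).\tag{9}$$

Let $\gamma'$ be optimal at $z'$. Write $b=b(\gamma)$ and $b'=b(\gamma')$, and put

$$X=\sum_{z_j\in B_{7/2}}\int(|y-z_j|-11s)_+\,d\gamma_j'.$$

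The left side of (9) is nonnegative for all $x$. Its integrals against $\gamma_j'$ at $x=z_j$, summed over all $j$, equal $\langle b-b',z\rangle$. Optimality of $\gamma'$ at $z'$ therefore gives

$$sX\le\langle b-b',z\rangle\le\langle b'-b,z'-z\rangle\le\eta\sum_{z_j\in B_1}|b_j'-b_j|\le\eta\,(X+21sCn).$$

Choose $\eta\le s/2$ so small that this forces $X<c_sns$. Every ball of radius $s$ centered in $B_3$ then contains some $z_j$ for which $\gamma_j'$ charges a point within $12s$ of $z_j$. That point is within $13s$ of $z_j'$. Apply Lemma 7 with $t=13s$ to a potential of $z'$. ∎

### C.6 Stirring Forces Many Ties

For a field $h$, write $V(z)=(h(z_1),\dots,h(z_N))$. Let $\Sigma_0$ be the set of tame points of $\Sigma$.

**Lemma 9.** *Fix $s$ and a nonzero divergence-free $h\in C_c^\infty(B_1;\mathbb R^d)$. Far enough along the sequence,*

$$\int_{\Sigma_0}\frac{\langle V,w\rangle^2}{|w|}\,p\ge\frac{c_0n}8\int|h|^2.$$

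*Proof.* Let $z^t$ be the flow of $V$. It preserves Lebesgue measure and moves only dots in $B_1$, which stay in $B_1$. Fix $\tau>0$ with $\tau\|h\|_\infty\le\eta$. For $z\in G$ and $0\le t\le\tau$, the point $z^t$ is tame and $p(z)\le2p(z^t)$.

The map $(z,t)\mapsto z^{-t}$ on $\Sigma\times[0,\tau]$ has Jacobian $|\langle V,w\rangle|/|w|$. By the area formula, almost every trajectory meets the walls only transversally. Almost every trajectory also avoids the faces of higher codimension, and so has finitely many crossings. Let $I(z)$ be the sum of $|\langle V,w\rangle|$ over the crossings in $[0,\tau]$. The area formula gives

$$\mathbb E[I;G]\le2\tau\int_{\Sigma_0}\frac{\langle V,w\rangle^2}{|w|}\,p.\tag{10}$$

Consider $F=\langle V,\nabla\Phi-z\rangle$ along a trajectory. By convexity of $\Phi$, it jumps upward by $|\langle V,w\rangle|$ at each crossing. Between crossings its derivative is $F_1-|V|^2$, where $F_1=\langle(DV)V,\nabla\Phi-z\rangle$. Therefore

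$$I(z)=\int_0^\tau|V(z^t)|^2dt+F(z^\tau)-F(z)-\int_0^\tau F_1(z^t)\,dt.\tag{11}$$

Both $|F|$ and $|F_1|$ are at most $C_hD$, where $D(z)=\sum_{z_j\in B_1}|\nabla_j\Phi(z)-z_j|$. By Cauchy–Schwarz and (W2), $\mathbb ED\le(Cn\,\mathbb E\mathcal C)^{1/2}=o(n)$. Volume preservation gives $\mathbb E[D(Z^t);G]\le2\,\mathbb ED$. So the last three terms of (11) contribute $o(n)$ to $\mathbb E[I;G]$.

By (W1), $\mathbb E|V|^2\ge c_0n\int|h|^2$ and $\mathbb E|V|^4\le C_hn^2$. Since $G$ has probability $1-o(1)$ and bounds the number of moving dots,

$$\mathbb E[|V(Z^t)|^2;G]\ge c_0n\int|h|^2-C_h\tau n-o(n).$$

Choose the fixed time $\tau$ so small that $C_h\tau\le\frac{c_0}2\int|h|^2$. Then (10) and (11) prove the lemma. ∎

### C.7 The Contradiction

Fix $\Lambda$, take the fields of Lemma 6, and let $V_\alpha$ correspond to $h_\alpha$. Choose $s\le1/130$ such that $130s\,(\sum_\alpha\|Dh_\alpha\|_\infty^2)^{1/2}\le1$.

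Take $z\in\Sigma_0$, with a potential $v$ witnessing tameness. Let $\Gamma$ be the sum of the oriented segments $[z^-(y),z^+(y)]$ with weights $\nu(\{y\})$. Every dot loses as much mass as it gains. So $\Gamma$ is a nonnegative combination of closed polygons, without cancellation.

Each atom $y$ is a subgradient of $v$ at both ends of its segment, and hence along the whole segment. At every point $x\in B_1$ of that segment we thus have $|y-x|\le130s$, and in particular $y\in B_2$. The weighted length of $\Gamma\cap B_1$ is therefore at most $L(z)$.

By the definition of $w$,

$$\langle V_\alpha,w\rangle=\sum_y\nu(\{y\})\,\big\langle h_\alpha(z^+(y))-h_\alpha(z^-(y)),\,y\big\rangle.$$

Integrate the differential of $x\mapsto\langle h_\alpha(x),y-x\rangle$ along each segment. The endpoint terms $\langle h_\alpha(x),x\rangle$ cancel in the sum, because $\Gamma$ is closed. We obtain

$$\Big|\langle V_\alpha,w\rangle+\int_\Gamma h_\alpha\cdot dx\Big|\le130s\,\|Dh_\alpha\|_\infty\,L.$$

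Lemma 6 and the triangle inequality in $\ell^2$ now give $\sum_\alpha\langle V_\alpha,w\rangle^2\le4L^2$ on $\Sigma_0$.

Sum Lemma 9 over the finitely many fields, and apply Lemma 5 and (W1). Far enough along the sequence,

$$\frac{c_0\Lambda n}8\le4\int_\Sigma\frac{L^2}{|w|}\,p\le4d^2\nu(B_2)\le Cn.$$

The constants $c_0$ and $C$ depend only on $d$, while $\Lambda$ is arbitrary. This contradiction proves Theorem 2. ∎
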